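# The Complexity of Value Estimation without Non-Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Value estimation in reinforcement learning rests on an operator that summarizes the action values of a state. If this operator is a non-expansion, its Bellman equation is easy to solve. The Boltzmann softmax operator is not one, and value iteration with it can misbehave. This leaves open whether the fault lies with the algorithm or with the equation. We answer this question for every Lipschitz, translation-equivariant summary operator and every discount factor $\gamma$. We define an explicit number $\epsilon^*$ and prove that every Bellman residual above $\epsilon^*$ can be attained in polynomial time, while attaining any residual below $\epsilon^*/20$ is PPAD-complete. Hence, unless PPAD is solvable in polynomial time, an operator with Lipschitz constant $L$ admits an approximation scheme if and only if $\gamma L\le1$. For operators within bounded distance of the maximum, we find the exact threshold as $\gamma\to1$: it is the distance from the operator to the nearest non-expansion. For the Boltzmann operator, with long horizons or many actions, an asymptotically optimal method is to compute the hard-max value function and subtract a constant.

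## 1 Introduction

Most value-based methods repeatedly replace the value of a state by a summary of its action values. Q-learning uses the maximum. Softer summaries are used to reduce overestimation, to account for exploration, and to model imperfect decision makers.

The theory of these updates depends on one property. Littman and Szepesvári (1996) showed that planning and learning converge whenever the summary operator is a non-expansion. The Boltzmann softmax operator lacks this property, and Asadi and Littman (2017) exhibited an MDP in which it has two fixed points.

The known remedies change the equation. Asadi and Littman replace the operator by a non-expansion, mellowmax. Pan et al. (2019) introduce the dynamic Boltzmann softmax (DBS) operator, whose inverse temperature tends to infinity, so that the iterates converge to the hard-max value function. Neither method solves the Boltzmann equation at a given temperature. Since non-expansion is only a sufficient condition for one family of algorithms, one may hope that a better algorithm would.

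We show that changing the equation is unavoidable under a standard complexity assumption, and we determine how large the change must be. The results hold separately for each fixed operator. They concern a single agent in a fully known tabular MDP, so sampling and function approximation play no part in the difficulty.

Our contributions are the following.

- First, for every summary operator and discount factor, we determine the best efficiently attainable Bellman residual up to a factor of 20 (Theorem 1). This yields an exact dichotomy between tractable and PPAD-complete Bellman equations (Corollary 1).
- Second, for every operator within bounded distance of the maximum, we determine the threshold exactly in the long-horizon limit (Theorem 2).
- Third, for the Boltzmann operator, we locate the discount factor at which hardness begins. We also show that the limit of DBS value iteration, shifted by a constant, is an asymptotically optimal approximate solution at fixed temperature (Theorem 3).

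## 2 Preliminaries

An MDP has a finite state set $\mathcal S$, $k\ge2$ actions, transition probabilities $p(s'|s,a)$, rewards $r(s,a)$, and a discount factor $\gamma\in(0,1)$. We write $R=\max|r(s,a)|$, $V^*$ for the optimal value function, and $\|\cdot\|$ for the sup norm.

A *summary operator* is a function $f:\mathbb R^k\to\mathbb R$ such that

1. $f(x+c\mathbf 1)=f(x)+c$ for all $c\in\mathbb R$;
2. $f$ is Lipschitz, with least constant $L$;
3. $|f(x)|\le\|x\|+K$ for some constant $K$.

It is a *non-expansion* if $L\le1$. We call it a *softmax operator* if $\sup_x|f(x)-\max_a x_a|<\infty$. Examples are log-sum-exp, mellowmax, and
$$\mathrm{boltz}_\beta(x)=\frac{\sum_a x_ae^{\beta x_a}}{\sum_a e^{\beta x_a}},\qquad \beta>0.$$

The Bellman operator of $f$ is
$$(\mathcal TV)(s)=f\big(Q_V(s,\cdot)\big),\qquad Q_V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s').$$
We study the following problem, in which $f$ and $\gamma$ are fixed.

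> $\mathrm{Bellman}(f,\gamma,\epsilon)$: given an MDP with rational data, find $V$ with residual $\|\mathcal TV-V\|\le\epsilon$.

We take $\gamma$ and $\beta$ to be rational, and assume that $f$ can be evaluated to any accuracy in polynomial time.

For $H\ge(R+K)/(1-\gamma)$, $\mathcal T$ is a Lipschitz self-map of $[-H,H]^{\mathcal S}$. A fixed point therefore exists, and the standard reduction to Sperner's lemma places the problem in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). A PPAD-complete problem is as hard as finding a Nash equilibrium of a general game.

## 3 Bellman Equations with Expansive Operators

In this section we identify the quantity that governs the problem. Let
$$\omega(\rho)=\sup\{f(x)-f(y):\|x-y\|\le\gamma\rho\}.$$
This function is nondecreasing and Lipschitz, and $\|\mathcal TV-\mathcal TV'\|\le\omega(\|V-V'\|)$ in every MDP. Define the *expansion margin*
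$$\epsilon^*=\epsilon^*(f,\gamma)=\frac12\,\sup_{D>0}\ \min_{D/2\le\rho\le D}\big(\omega(\rho)-\rho\big)\ \in[0,\infty].\tag{1}$$
It measures the expansion that persists over a whole range of distances from $D/2$ to $D$. Expansion at isolated distances does not count.

### 3.1 Value Iteration with Box Updates

Our algorithm iterates on a box $B=\prod_s[l_s,u_s]$ of value functions, with endpoints on a grid $\xi\mathbb Z$. Let $D$ be its longest side. A *trim* of $B$ moves one endpoint of a nondegenerate side inward by $\xi$. A *core* of $B$ is a box
$$C_\rho=\prod_s\big[\max(l_s,u_s-\rho),\ \min(u_s,l_s+\rho)\big],\qquad \rho\in\xi\mathbb Z,\quad D/2\le\rho<D.$$
A core is a nonempty proper sub-box, and each of its points is within $\rho$ of every point of $B$.

**Algorithm 1 (Box value iteration).** The parameters are $\epsilon$ and $\xi$, and $\alpha=\epsilon-\xi$.

1. Set $B=[-H,H]^{\mathcal S}$, where $H$ is the least multiple of $\xi$ with $H\ge(R+K)/(1-\gamma)$.
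2. While the longest side of $B$ exceeds $\xi$:
   - For every trim or core $B'=\prod_s[l'_s,u'_s]$ and every $s$, estimate the maximum and minimum of $(\mathcal TV)(s)$ over $V\in B'$ to within $\xi$.
   - Accept $B'$ if the estimated maximum is at most $u'_s+\alpha-\xi$ whenever $u'_s<u_s$, and the estimated minimum is at least $l'_s-\alpha+\xi$ whenever $l'_s>l_s$.
   - Replace $B$ by an accepted box. Fail if there is none.
3. Return any $V\in B$.

#### 3.1.1 Theoretical Analysis

**Theorem 1 (Complexity of the Bellman equation).** *Let $f$ be any summary operator and let $\gamma\in(0,1)$.*

*(a) If $\epsilon>\epsilon^*$, Algorithm 1 with a suitable $\xi$ solves $\mathrm{Bellman}(f,\gamma,\epsilon)$ in time polynomial in the size of the MDP, $R$, and $1/(\epsilon-\epsilon^*)$.*

*(b) If $0<\epsilon<\epsilon^*/20$, then $\mathrm{Bellman}(f,\gamma,\epsilon)$ is PPAD-complete. This holds even when $R$ and the number of successors of each state are bounded by constants.*

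*Proof sketch.* For (a), suppose that no trim is accepted. Then in every nondegenerate coordinate, the image of $B$ reaches past both ends of $B$. A point of $C_\rho$ is within $\rho$ of the points that produce these extremes, so its image is within $\omega(\rho)$ of both. By (1), some $\rho$ makes this bound strong enough for the core to be accepted.

For (b), we store a signal as half the difference between the values of two states. Translation equivariance cancels everything that the two states have in common. Mixed transitions let us apply the expansion of $f$ in many small steps, which together amplify a weak signal despite an error of $\epsilon$ at every state. We work at a scale where the persistent expansion is largest, so that slight damping keeps all signals bounded. These amplifiers simulate the Pure-Circuit problem of Deligkas et al. (2022). Full proofs are in Appendices A–C. ∎

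**Corollary 1 (Dichotomy for summary operators).** *If $\gamma L\le1$, every residual $\epsilon>0$ is attainable in time polynomial in the size of the MDP, $R$, and $1/\epsilon$. If $\gamma L>1$, then $\mathrm{Bellman}(f,\gamma,\epsilon)$ is PPAD-complete for some constant $\epsilon>0$.*

The first case is the classical one. The second is a converse to the theorem of Littman and Szepesvári. Unless PPAD is solvable in polynomial time, the non-expansions are the only summary operators that are tractable at every discount factor.

Translation equivariance cannot be dropped. The median of $\min_a x_a$, $\frac2k\sum_a x_a$ and $\max_a x_a$ has $L=2$, but it is monotone. Value iteration from $-H\mathbf 1$ is then nondecreasing and reaches residual $\epsilon$ within $2H|\mathcal S|/\epsilon$ steps.

#### 3.1.2 Relation to Existing Results

Pan et al. (2019) and Song et al. (2019) analyze the Boltzmann operator by comparing it with the maximum. The general form of this approach is to solve the equation of a $(1/\gamma)$-Lipschitz surrogate $g$. This attains any residual above $\sup|f-g|$.

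Since $\omega(\rho)\le\rho+2\sup|f-g|$, we have $\epsilon^*\le\sup|f-g|$ for every such $g$. So the guarantee of Algorithm 1 is never worse. It can be better by an arbitrary factor, as we prove in Appendix D.

**Proposition 1 (Separation from surrogate bounds).** *For every $\gamma$ and every positive integer $N$, there is a two-action summary operator with $\epsilon^*<4$ whose distance from every $(1/\gamma)$-Lipschitz function is at least $N/2$.*

### 3.2 Softmax Operators with Long Horizons

For softmax operators, the factor 20 disappears as $\gamma\to1$. Let
$$\delta(f)=\inf\Big\{\sup_x|f(x)-g(x)|:\ g\text{ is 1-Lipschitz}\Big\}.$$

**Theorem 2 (Exact long-horizon threshold).** *Let $f$ be a softmax operator. If $\epsilon>\delta(f)$, then for every $\gamma$, $\mathrm{Bellman}(f,\gamma,\epsilon)$ is solvable in time polynomial in the size of the MDP and $R$. If $0<\epsilon<\delta(f)$, it is PPAD-complete for all $\gamma$ sufficiently close to 1.*

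*Proof sketch.* The first claim follows from $\epsilon^*\le\delta(f)$. For the second, take two points that nearly maximize the violation of non-expansion. Moving them apart along $\mathbf 1$ reproduces this violation at all larger distances. At large scales $f$ behaves like the maximum, which clips signals and replaces the damping used in Theorem 1. The full proof is in Appendix D. ∎

## 4 The Boltzmann Softmax Operator

Let $L_k$ and $w_k$ be the positive solutions of
$$L_k\tanh\!\Big(L_k-\tfrac12\log(k-1)\Big)=1,\qquad w_ke^{w_k}=\frac{k-1}{e},$$
and put $\gamma_k=1/L_k$.

**Theorem 3 (Complexity of the Boltzmann equation).** *Let $f=\mathrm{boltz}_\beta$.*

*(a) If $\gamma\le\gamma_k$, every positive residual is attainable in polynomial time, as in Corollary 1. If $\gamma>\gamma_k$, attaining residual $c/\beta$ is PPAD-complete for some $c=c(k,\gamma)>0$.*

*(b) The function $V^*-\frac{w_k}{2\beta(1-\gamma)}\mathbf 1$ has residual at most $\frac{w_k}{2\beta}\le\frac{\log k}{2\beta}$.*

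*(c) For every $k$ and $0<c<w_k/2$, attaining residual $c/\beta$ is PPAD-complete for all $\gamma$ sufficiently close to 1.*

*(d) For every $\gamma$ and $0<c<1/2$, attaining residual $c\log(k)/\beta$ is PPAD-complete for all sufficiently large $k$.*

*Each hardness statement holds with rewards in $[-1,1]$ once $\beta$ exceeds a constant depending on $k$, $\gamma$ and $c$.*

The proof is in Appendix E. The analysis of Pan et al. (2019) pays $\log(k)/\beta$ per step for treating the Boltzmann operator as a maximum. Part (d) shows that an error of this order is a computational barrier.

### 4.1 Numerical Values

| $k$ | critical discount $\gamma_k$ | long-horizon threshold $w_k/(2\beta)$ |
|---|---|---|
| 2 | 0.834 | $0.139/\beta$ |
| 4 | 0.703 | $0.302/\beta$ |
| 18 | 0.506 | $0.728/\beta$ |

Since $\gamma_k$ decreases with $k$, every $\gamma\ge0.84$ is on the hard side for every number of actions. The bounds are already close at the values $k=18$ and $\gamma=0.99$ used for Atari. There, residual $0.73/\beta$ is attainable in polynomial time, and every residual below $0.55/\beta$ is PPAD-hard (Appendix E).

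### 4.2 Consequence for Boltzmann Policies

SARSA with Boltzmann exploration seeks a policy $\pi$ that equals the Boltzmann distribution $\hat\pi(a|s)\propto e^{\beta Q^\pi(s,a)}$ of its own action values.

**Corollary 2 (Hardness of self-consistent policies).** *If $\gamma>\gamma_k$, there is a constant $\tau>0$ such that finding $\pi$ with $\max_s\|\pi(\cdot|s)-\hat\pi(\cdot|s)\|_1\le\tau$ is PPAD-hard.*

*Proof.* Given $\pi$, compute $V^\pi$ by linear algebra. Then
$$|(\mathcal TV^\pi-V^\pi)(s)|=\big|\langle\hat\pi(\cdot|s)-\pi(\cdot|s),\,Q^\pi(s,\cdot)\rangle\big|\le\frac{\tau R}{1-\gamma}.$$
The hard instances have constant $R$, so a small constant $\tau$ suffices. ∎

## 5 Related Work

Littman and Szepesvári (1996) developed generalized value iteration for non-expansions. Asadi and Littman (2017) showed that the Boltzmann operator can have several fixed points and can destabilize SARSA. Song et al. (2019) and Pan et al. (2019) bound the distance of its iterates from the optimal values. These results concern particular iterations, whereas our lower bounds apply to all algorithms.

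Hardness for general Lipschitz maps is known (Hirsch et al., 1989; Rubinstein, 2016). Diakonikolas (2025) gives algorithms for mildly expansive maps that match the oracle lower bounds up to constants. On the other side, sup-norm contractions can now be solved to high accuracy in polynomial time; see Fearnley (2026). Those lower bounds are free to design the map. Here the only nonlinearity is a prescribed function of $k$ variables, and the reduction chooses only rewards and transitions. PPAD-hardness is also known for stochastic games (Daskalakis et al., 2023) and mean-field games (Yardim et al., 2024), where it comes from interaction between agents.

Our proofs borrow several ideas. Pure-Circuit, and its use for tight inapproximability, are due to Deligkas et al. (2022). Passing from a minimal invariant set to its center is a classical existence argument for nonexpansive maps (Kirk, 1965; Sine, 1979; Soardi, 1979), which Algorithm 1 makes quantitative for expansive maps. The formula for $\delta(f)$ in Appendix D uses the construction of McShane (1934). Representing a signal as a difference is standard in circuit design.

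## 6 Conclusion

The expansion margin determines, up to an absolute constant, how accurately the Bellman equation of a summary operator can be solved in polynomial time. For softmax operators with long horizons, replacing the operator by the nearest non-expansion is optimal. We have not determined the exact threshold at a fixed discount factor. The degree of the polynomial in Theorem 1(a) grows with $k$, and our hard instances use stochastic transitions. Removing these limitations is left for future work.

---

## Appendix A. Analysis of Box Value Iteration

We prove Theorem 1(a). Take a rational $\xi\le(\epsilon-\epsilon^*)/5$, so that $\alpha\ge\epsilon^*+4\xi$.

**Correctness.** The algorithm maintains
$$l_s-\alpha\le(\mathcal TV)(s)\le u_s+\alpha\qquad\text{for all }V\in B\text{ and all }s.\tag{2}$$
This holds initially because $\mathcal T$ maps $[-H,H]^{\mathcal S}$ into itself. When $B'$ is accepted, the test gives (2) for the endpoints that moved, and $B'\subseteq B$ gives it for the others. At termination, every $V\in B$ has residual at most $\alpha+\xi=\epsilon$.

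**Some box is accepted.** Let $D\ge2\xi$, and suppose that every trim is rejected. Accounting for the estimation error, every $s$ with $l_s<u_s$ satisfies
$$\max_{V\in B}(\mathcal TV)(s)>u_s+\alpha-3\xi,\qquad \min_{V\in B}(\mathcal TV)(s)<l_s-\alpha+3\xi.\tag{3}$$

Let $D'=2\xi\lceil D/(2\xi)\rceil$. Then $D'\le D+\xi$, and $D'/2$ is a grid point of $[D/2,D-\xi]$. By (1), some $\rho_0\in[D'/2,D']$ has $\omega(\rho_0)\le\rho_0+2\epsilon^*$. Let $\rho$ be the largest grid point not exceeding $\min(\rho_0,D-\xi)$. Then $D/2\le\rho<D$ and $0\le\rho_0-\rho\le2\xi$, so
$$\omega(\rho)\le\rho+2\epsilon^*+2\xi\le\rho+2\alpha-6\xi.$$

Consider the core $C_\rho$ and a coordinate whose endpoints move, so that $l'_s=u_s-\rho$ and $u'_s=l_s+\rho$. Every $V\in C_\rho$ is within $\rho$ of the maximizer in (3). Hence
$$(\mathcal TV)(s)>u_s+\alpha-3\xi-\omega(\rho)\ge l'_s-\alpha+3\xi.$$
Symmetrically, $(\mathcal TV)(s)<u'_s+\alpha-3\xi$. Thus $C_\rho$ is accepted.

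**Running time.** Each round reduces the sum of the side lengths by at least $\xi$. There are therefore at most $2H|\mathcal S|/\xi$ rounds, each with at most $2|\mathcal S|+2H/\xi$ candidates.

To obtain the estimates, partition $[-R-H,R+H]^k$ into cubes of side at most $\xi/L$. There are polynomially many because $k$ is fixed. A linear program decides whether a cube meets $\{Q_V(s,\cdot):V\in B'\}$. Evaluate $f$ to within $\xi/2$ at the centers of the cubes that do. The largest and smallest values obtained are the required estimates.

The value of $\epsilon^*$ need not be known. Start with $\xi=\epsilon/5$ and halve it after each failure. The correctness argument applies to every such $\xi$. ∎

## Appendix B. A Criterion for Hardness

### B.1 The Pure-Circuit problem

An instance consists of nodes and gates. Each node is the output of exactly one gate, and cycles are allowed. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

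- **NOR**, with inputs $u,u'$ and output $v$. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- **PURIFY**, with input $u$ and outputs $v,v'$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

### B.2 Networks inside an MDP

Our MDPs have states in pairs $s_j^+,s_j^-$. Given $V$, put $d_j=\frac12\big(V(s_j^+)-V(s_j^-)\big)$.

Let $q$ be a probability vector on the pairs, and let $\nu$ satisfy $|\nu_j|\le q_j$. The distribution with mass $(q_j\pm\nu_j)/2$ on $s_j^\pm$ gives $V$ the expectation
$$m_q+\nu\cdot d,\qquad m_q=\tfrac12\sum_jq_j\big(V(s_j^+)+V(s_j^-)\big).\tag{4}$$
The term $m_q$ does not depend on $\nu$.

For $x\in\mathbb R^k$ and $\|\sigma\|\le1$, define the *response*
$$h_{x,\sigma}(t)=\tfrac12\big[f(x+\gamma t\sigma)-f(x-\gamma t\sigma)\big].$$
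Responses are odd and $\gamma L$-Lipschitz. For $t>0$, any two points at distance at most $2\gamma t$ can be written as $x\pm\gamma t\sigma$. Therefore
$$\sup_{x,\sigma}h_{x,\sigma}(t)=\omega(2t)/2.\tag{5}$$

The *weight* of an affine form $\ell(d)=\nu\cdot d+b$ is $\|\nu\|_1$. A *network* assigns to each variable $d_j$ a response $h_j$ and an input form $\ell_j$ of weight at most 1. An *$\epsilon$-solution* is a vector $d$ with $|d_j-h_j(\ell_j(d))|\le\epsilon$ for all $j$.

**Lemma 1.** *For every network there is an MDP, with two states per variable, in which every $V$ of residual at most $\epsilon$ gives an $\epsilon$-solution $d$.*

*Proof.* Let $h_j=h_{x,\sigma}$ and $\ell_j=\nu\cdot d+b$. Form $q$ from $(|\nu_i|)_i$ by adding the missing mass to pair $j$. At $s_j^\pm$, give action $a$ the reward $x_a\pm\gamma\sigma_ab$ and the distribution in (4) with $\pm\sigma_a\nu$ in place of $\nu$. Then
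$$Q_V(s_j^\pm,\cdot)=\gamma m_q\mathbf 1+x\pm\gamma\ell_j(d)\sigma.$$
By translation equivariance, $\frac12\big[(\mathcal TV)(s_j^+)-(\mathcal TV)(s_j^-)\big]=h_j(\ell_j(d))$. ∎

### B.3 The criterion

**Proposition 2.** *Let $\mathcal G$ be a set of finite convex combinations of responses. Let $M,\epsilon>0$ and $\kappa\ge0$, and suppose that:*

*(G1) for every $t\in[M/20,M]$, some $h\in\mathcal G$ has $h(t)>(1+\kappa)t+\epsilon$;*

*(G2) for every $y\ge6M/5$, there is $\bar y\in[y,2y]$ with $h(\bar y)\le(1+\kappa)\bar y-\epsilon$ for all $h\in\mathcal G$.*

*Then $\mathrm{Bellman}(f,\gamma,\epsilon')$ is PPAD-hard for every $0<\epsilon'<\epsilon$, with bounded rewards and a bounded number of successors per state.*

*Proof.* **Step 1: an amplifier.** The function $\sup_{h\in\mathcal G}h$ is Lipschitz. By compactness there is $\eta>0$ such that (G1) holds with $\epsilon+\eta$ in place of $\epsilon$. Put
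$$\theta=\frac1{1+\kappa+\gamma L},\qquad\lambda=1-\theta(1+\kappa),\qquad a_i=\frac M{20}+i\theta\eta.$$
Let $N$ be the least index with $a_N\ge M$. For $0\le i<N$, choose $h_i\in\mathcal G$ with $h_i(a_i)\ge(1+\kappa)a_i+\epsilon+\eta$.

Given an input $t_0$, define $t_1,\dots,t_N$ as follows. For each response occurring in $h_i$, introduce a network variable with that response and with input $t_i$. Let $g_i$ be the corresponding convex combination of these variables, and set $t_{i+1}=\lambda t_i+\theta g_i$. In an $\epsilon$-solution,
$$|t_{i+1}-\phi_i(t_i)|\le\theta\epsilon,\qquad \phi_i(t)=t+\theta\big(h_i(t)-(1+\kappa)t\big).$$
Each $\phi_i$ is odd, and it is nondecreasing because $\lambda=\theta\gamma L$.

If $t_i\ge a_i$, then $t_{i+1}\ge\phi_i(a_i)-\theta\epsilon\ge a_{i+1}$. Next, take $\bar y$ from (G2) for $y=\max(6M/5,|t_0|)$. If $|t_i|\le\bar y$, then $|t_{i+1}|\le\phi_i(\bar y)+\theta\epsilon\le\bar y$. By induction and symmetry,
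$$t_0\ge\tfrac M{20}\Rightarrow t_N\ge M,\qquad t_0\le-\tfrac M{20}\Rightarrow t_N\le-M,\qquad |t_N|\le\max\big(\tfrac{12}5M,\,2|t_0|\big).\tag{6}$$

**Step 2: wiring.** Give each Pure-Circuit node $v$ its own amplifier, with input $z_v$ and output $o_v$. For a NOR gate set
$$z_v=-\tfrac16(o_u+o_{u'})-\tfrac{17}{60}M.$$
For a PURIFY gate set
$$z_v=\tfrac13o_u+\tfrac M{20},\qquad z_{v'}=\tfrac13o_u-\tfrac M{20}.$$
In matrix form, $z=Co+c$, where the absolute row sums of $C$ equal $1/3$.

These definitions are cyclic, so we check that they specify a network. In amplifier $v$ we have $t_i=\lambda^iz_v+e_{v,i}$. Here $e_{v,i}$ is a linear form in the network variables, of weight at most $\theta\sum_{j<i}\lambda^j\le1-\lambda^i$. The wiring equations therefore have the unique solution
$$o=\sum_{j\ge0}(\lambda^NC)^j\big(\lambda^Nc+e_{\cdot,N}\big).\tag{7}$$
Each $o_v$ is an affine form of weight at most $(1-\lambda^N)/(1-\lambda^N/3)\le1$. Its constant term is bounded independently of the instance. Hence every $z_v$ and every $t_i$ also has weight at most 1 and a bounded constant term.

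**Step 3: decoding.** Fix an $\epsilon$-solution and let $X=\max_v|o_v|$. Since $|z_v|\le X/3+17M/60$, (6) gives
$$X\le\max\big(\tfrac{12}5M,\ \tfrac23X+\tfrac{17}{30}M\big).$$
Thus $X\le12M/5$. Assign to $v$ the value 1 if $o_v\ge M$, the value 0 if $o_v\le-M$, and $\bot$ otherwise.

Consider a NOR gate. If both inputs are 0, then $z_v\ge M/3-17M/60=M/20$, so the output is 1. If some input is 1, then $o_u+o_{u'}\ge-7M/5$. Hence $z_v\le14M/60-17M/60=-M/20$, and the output is 0.

Consider a PURIFY gate. If $o_u\ge0$, then $v$ is 1. If $o_u\le0$, then $v'$ is 0. If $|o_u|\ge M$, both $z_v$ and $z_{v'}$ have the sign of $o_u$ and absolute value above $M/20$, so both outputs copy the input. The assignment is therefore a solution.

**Step 4: rational data.** Lemma 1 gives an MDP with real data and rewards bounded by a constant $R_0$. Fix $\tau\in(0,1)$. Truncate (7) after constantly many terms, and approximate the finitely many instance-independent constants by rationals, normalizing the transition rows.

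This produces, in polynomial time, a rational MDP with a bounded number of successors per state. Its rewards are within $\tau$ of the original ones, and its transition rows are within $\tau$ in $\ell_1$.

Any $V$ of residual at most $\epsilon'$ in the rational MDP satisfies $\|V\|\le H':=(R_0+1+K+\epsilon)/(1-\gamma)$. Its residual in the original MDP is at most $\epsilon'+L\tau(1+H')$. This is at most $\epsilon$ for a small constant $\tau$. ∎

## Appendix C. Hardness below the Expansion Margin

**Proof of Theorem 1(b).** It suffices to verify (G1) and (G2) for every $0<\epsilon<\epsilon^*/20$. The argument includes the case $\epsilon^*=\infty$.

*Choice of scale.* By (1) and (5), there is $u_0>0$ such that every $t\in[u_0/2,u_0]$ has a response with $h_{x,\sigma}(t)>t+20\epsilon$. By compactness, finitely many responses suffice. Let $Z$ bound the norms of their centers $x$. For $u>0$ define
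$$\mathcal G(u)=\{h_{x+\gamma c\sigma,\,\sigma}:\ \|x\|\le Z,\ \|\sigma\|\le1,\ |c|\le u\},$$
$$m(u)=\min_{u/2\le t\le u}\ \max_{h\in\mathcal G(u)}\big(h(t)-t\big).$$

Rescaling $t$ and $c$ by $u$ makes both parameter sets compact and independent of $u$, so $m$ is continuous. We have $m(u_0)>20\epsilon$ and $m(u)\le\gamma Lu$. For $h\in\mathcal G(u)$, property 3 of summary operators gives
$$h(u)\le Z+K+\tfrac\gamma2\big(|c+u|+|c-u|\big)=Z+K+\gamma u.$$
Thus $m(u)<0$ for large $u$. It follows that $m$ attains a maximum $\mu>20\epsilon$ at some $M>0$. Set
$$\mathcal G=\mathcal G(2M),\qquad\kappa=\frac{7\mu}{8M}.$$

*Condition (G1).* Let $t\in[M/20,M]$ and $n=\lceil M/(2t)\rceil$. Then $1\le n\le10$ and $nt\in[M/2,M]$. So some $h=h_{x+\gamma c\sigma,\sigma}\in\mathcal G(M)$ has $h(nt)\ge nt+\mu$. Telescoping gives
$$h(nt)=\sum_{j=1}^nh_{x+\gamma c_j\sigma,\,\sigma}(t),\qquad c_j=c+(2j-1-n)t.$$
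Since $|c_j|\le2M$, some $h'\in\mathcal G$ has $h'(t)\ge t+\mu/n$.

If $n=1$, then $h'(t)-(1+\kappa)t\ge\mu/8>\epsilon$. If $n\ge2$, then $t<M/(2n-2)$, and
$$h'(t)-(1+\kappa)t\ge\mu\Big(\frac1n-\frac7{16(n-1)}\Big)>\frac\mu{20}>\epsilon.$$
The middle inequality is equivalent to $4n^2-49n+80<0$. This holds at $n=2$ and $n=10$, and so between them.

*Condition (G2).* Let $y\ge6M/5$. Since $m(2y)\le\mu$, there is $\bar y\in[y,2y]$ with $h(\bar y)\le\bar y+\mu$ for all $h\in\mathcal G(2y)\supseteq\mathcal G$. Also $\kappa\bar y\ge21\mu/20\ge\mu+\epsilon$. Together these give (G2). ∎

**Proof of Corollary 1.** If $\gamma L\le1$, then $\omega(\rho)\le\rho$ and $\epsilon^*=0$. If $\gamma L>1$, some $\rho_1$ has $\omega(\rho_1)>\rho_1$. Subdividing a segment into $\lceil\rho_1/\rho\rceil$ pieces gives
$$\omega(\rho)\ge\frac{\omega(\rho_1)}{\lceil\rho_1/\rho\rceil}\ge\frac{\omega(\rho_1)}{\rho_1+\rho}\,\rho>\rho$$
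for all small $\rho>0$. Hence $\epsilon^*>0$. Apply Theorem 1 in each case. ∎

## Appendix D. Distance to Non-Expansions

**Proof of Theorem 2.** Write $\delta=\delta(f)$ and $K'=\sup|f-\max|$, so that $\delta\le K'<\infty$. We claim that
$$2\delta=\sup_{y,z}\big(f(y)-f(z)-\|y-z\|\big).\tag{8}$$
Call the right side $E$. The triangle inequality gives $E\le2\delta$. Conversely, $g(x)=\inf_z\big(f(z)+\|x-z\|\big)+E/2$ is 1-Lipschitz and within $E/2$ of $f$. This proves (8).

It follows that $\omega(\rho)\le\rho+2\delta$. Hence $\epsilon^*\le\delta$, and Theorem 1(a) gives the first claim.

Now let $0<\epsilon<\delta$. Make the following choices in order:

1. $\eta>0$ and $y,z$ with $f(y)-f(z)-\|y-z\|\ge2\epsilon+4\eta$;
2. $p\in(0,1)$ with $(1-p)(\epsilon+2\eta)-pK'\ge\epsilon+\eta$;
3. $M\ge\max\big(20\|y-z\|,\ 5(\delta+K'+\epsilon)/p\big)$.

Let $\gamma\ge1/2$ be any discount factor with $(1-\gamma)M<\eta$.

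For $t\in[M/20,M]$, put $c=\gamma t-\|y-z\|/2\ge0$. The points $y+c\mathbf 1$ and $z-c\mathbf 1$ are at distance at most $2\gamma t$. They define a response $g_t$ with $g_t(t)\ge\gamma t+\epsilon+2\eta$.

Let $\sigma=(1,-1,\dots,-1)$ and $g_0=h_{M\sigma,\sigma}$. Since $\max_a(u\sigma_a)=|u|$,
$$|g_0(t)-\min(\gamma t,M)|\le K'\qquad\text{for all }t\ge0.$$

Take $\kappa=0$, and let $\mathcal G$ consist of the functions $h_t=(1-p)g_t+pg_0$ for $t\in[M/20,M]$. Then $h_t(t)\ge\gamma t+\epsilon+\eta>t+\epsilon$, which is (G1). For every $\bar y\ge6M/5$, (8) gives
$$h_t(\bar y)\le(1-p)(\bar y+\delta)+p(M+K')\le\bar y-\tfrac{pM}5+\delta+K'\le\bar y-\epsilon,$$
which implies (G2). Since $\epsilon<\delta$ was arbitrary, Proposition 2 completes the proof. ∎

**Proof of Proposition 1.** Let $c=1/\gamma-1$, and define
$$\psi(u)=\sum_{j=1}^N\big(1-\cos(2^{-j}cu)\big),\qquad G(u)=u/\gamma+\psi(u).$$
Since $|\psi'|\le c$, the function $G(u)-u$ is nondecreasing. The periodic function $\psi$ has mean $N$, so $\psi(U)\ge N$ for some $U>0$. Let $\Pi$ be the projection onto $[0,U]$, and define the summary operator
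$$f(x_1,x_2)=\tfrac12(x_1+x_2)+G\Big(\Pi\big(\tfrac12(x_1-x_2)\big)\Big).$$
Then $f(U,-U)-f(0,0)\ge U/\gamma+N$. So every $(1/\gamma)$-Lipschitz function is at distance at least $N/2$ from $f$.

If $x$ changes by at most $\gamma\rho$, the absolute changes of $\frac12(x_1+x_2)$ and $\frac12(x_1-x_2)$ sum to at most $\gamma\rho$. Because $G(u)-u$ is nondecreasing,
$$\omega(\rho)\le\sup_u\big(G(u+\gamma\rho)-G(u)\big)=\rho+\sup_u\big(\psi(u+\gamma\rho)-\psi(u)\big).$$
Take $\rho=2\pi2^i/(\gamma c)$ with $i\in\mathbb Z$. The terms of $\psi$ with $j\le i$ do not change, and the others change by at most $\sum_{j>i}2\pi2^{i-j}\le2\pi$ in total. Every interval $[D/2,D]$ contains such a $\rho$, so $\epsilon^*\le\pi<4$. ∎

## Appendix E. Analysis of the Boltzmann Operator

Since $\mathrm{boltz}_\beta(x)=\mathrm{boltz}_1(\beta x)/\beta$, dividing the rewards by $\beta$ converts an instance for $\mathrm{boltz}_1$ with residual $\epsilon$ into one for $\mathrm{boltz}_\beta$ with residual $\epsilon/\beta$. Our hard instances have bounded rewards, so this also proves the last sentence of Theorem 3.

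From now on $f=\mathrm{boltz}_1$, $\Lambda=\log(k-1)$, and $\sigma=(1,-1,\dots,-1)$.

**Part (a).** By Corollary 1, it suffices to show that $L=L_k$. Let $p$ be the Boltzmann distribution of $x$. Then $\partial_af=p_a(1+x_a-f(x))$. The constant $L$ is the supremum of $\sum_I\partial_af-\sum_J\partial_af$ over all $x$ and all partitions $(I,J)$ of the actions.

If one part is empty, this quantity is $\pm1$. Otherwise write $p(I)=(1+\tanh s)/2$, and let $\mu_I,\mu_J$ be the conditional means of $x$ under $p$. The quantity equals
$$\tanh s+\tfrac12(\mu_I-\mu_J)\,\mathrm{sech}^2s.$$
The mean $\mu_I$ is $\log\sum_Ie^{x_a}$ minus the entropy of $p(\cdot\,|I)$, and likewise for $J$. Both entropies lie in $[0,\Lambda]$. Hence $\mu_I-\mu_J\le2s+\Lambda$, with equality for $I=\{1\}$ and $x=(s+\Lambda/2)\sigma$.

It remains to maximize $\varphi(s)=\tanh s+y\,\mathrm{sech}^2s$, where $y=s+\Lambda/2$. This function tends to $\pm1$ as $s\to\pm\infty$, and $\varphi'(s)=2(1-y\tanh s)\,\mathrm{sech}^2s$. At a critical point, $y\tanh s=1$ and $\varphi=y$. Exactly one critical point has $y>0$, and there $y=L_k>1$. Thus $L=L_k$.

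**Part (b).** Write $w=w_k$ and $g_a=\max x-x_a$. The inequality $\max x-f(x)\le w$ is equivalent to $\sum_ae^{-g_a}(g_a-w)\le0$. One term equals $-w$. Each other term is at most $e^{-w-1}=w/(k-1)$, with equality when $g_a=w+1$. Therefore
$$0\le\max x-f(x)\le w,\tag{9}$$
and the upper bound is attained at $y_0\sigma$, where $y_0=(w+1)/2$.

For $V=V^*-\frac{w}{2(1-\gamma)}\mathbf 1$ we have $\max_aQ_V(s,a)=V(s)+w/2$. By (9), the residual is at most $w/2$. Finally, $w\le\log k$ because $k\log k\ge(k-1)/e$.

**Part (c).** For $y\ge0$, let
$$\Delta(y)=y-f(y\sigma)=\frac{2y}{1+e^{2y}/(k-1)}.$$
As $y\to\infty$,
$$f(y\sigma)-f(y_0\sigma)-(y-y_0)=w-\Delta(y)\longrightarrow w.$$
So (8) gives $\delta(f)\ge w/2$. By (9), the non-expansion $\max-\,w/2$ is within $w/2$ of $f$. Hence $\delta(f)=w/2$, and Theorem 2 applies.

**Part (d).** We reduce directly from Pure-Circuit, with one pair of states per node. Fix $\eta\in(0,1/2)$ and put
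$$\ell=\log k,\qquad\epsilon=(\tfrac12-\eta)\ell,\qquad M=\tfrac{\eta\ell}2,\qquad\lambda=\tfrac{\gamma\eta}8,\qquad\zeta=\tfrac{\lambda M}2.$$
Take $k\ge6$ so large that $14e^{-\zeta}\le\eta$.

Each node receives two affine forms $y_1,y_2$. For the output of a NOR gate, these are $\lambda d_u$ and $\lambda d_{u'}$. For the two outputs of a PURIFY gate, take $y_1=y_2=\lambda d_u+\zeta$ and $y_1=y_2=\lambda d_u-\zeta$, respectively.

Use (4) with $q$ uniform on the inputs of the gate, which is permitted because $\lambda/\gamma\le1/2$. We can then give the two states of the node the action values
$$\gamma m_q\mathbf 1+(y_1,\ y_2,\ -\ell,\dots,-\ell),$$
$$\gamma m_q\mathbf 1+(0,\ y_1-\ell,\dots,y_1-\ell,\ y_2-\ell,\dots,y_2-\ell).$$
In the second vector, each repeated group has at least $k/3$ entries. The first vector belongs to $s_v^+$ for a PURIFY output and to $s_v^-$ for a NOR output. Let $\tilde d_v=d_v$ in the first case and $\tilde d_v=-d_v$ in the second.

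Let $y=\max(y_1,y_2)$ and $Y=\max(|y_1|,|y_2|)$. Let $P_1,P_2$ be the Boltzmann probabilities, under the two vectors, of the actions carrying the term $-\ell$. Then
$$\frac{e^{-y}}6\le\frac{P_1}{1-P_1}\le e^{-y},\qquad\frac{e^y}3\le\frac{P_2}{1-P_2}\le e^y.\tag{10}$$
If $V$ has residual at most $\epsilon$, then
$$\big|\tilde d_v-\tfrac\ell2(P_2-P_1)\big|\le Y+\epsilon.\tag{11}$$

Let $X=\max_v|d_v|$. At every node, $Y\le\lambda(X+M/2)\le\frac\eta4\max(X,\ell)$. By (11), $X\le(1-\eta)\ell+\frac\eta4\max(X,\ell)$. This forces $X\le\ell$, and so $Y\le\eta\ell/4$.

If $|y|\ge\zeta$, then (10) gives $\mathrm{sign}(y)(P_2-P_1)\ge1-7e^{-\zeta}\ge1-\eta/2$. By (11),
$$\mathrm{sign}(y)\,\tilde d_v\ge\tfrac\ell2-\tfrac{\eta\ell}4-\tfrac{\eta\ell}4-\epsilon=M.$$

Decode $d_v\ge M$ as 1, $d_v\le-M$ as 0, and other values as $\bot$. At a NOR gate, an input 1 gives $y\ge2\zeta$, and two inputs 0 give $y\le-2\zeta$. At a PURIFY gate, $d_u\ge0$ makes the first output 1, and $d_u\le0$ makes the second output 0. If $|d_u|\ge M$, both outputs have $|y|\ge\zeta$ with the sign of $d_u$. So all gates are satisfied.

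Rounding as in Step 4 of Proposition 2 gives hardness for every residual below $\epsilon$. Taking $\eta<1/2-c$ proves the claim. ∎

**The case $k=18$, $\gamma=0.99$.** Here $1.456<w<1.458$, so part (b) attains residual $0.73$. For hardness, apply Proposition 2 with $M=16$, $\kappa=0$, $\epsilon=0.55$, and the responses $h_t=h_{(y_0+\gamma t)\sigma,\,\sigma}$ for $t\in[0.8,16]$.

By (9), $|h_t|\le y_0+\gamma t+w/2<18$ everywhere, which gives (G2). Moreover,
$$h_t(t)-t=\tfrac12\big(w-\Delta(y_0+1.98t)\big)-0.01t.$$
The function $\Delta$ is log-concave with maximum at $y_0$, so it decreases beyond $y_0$. Direct evaluation gives $\Delta(y_0+1.584)<0.326$ and $\Delta(y_0+2.97)<0.033$. These bounds show that $h_t(t)-t>0.55$ on $[0.8,1.5]$ and on $[1.5,16]$, respectively. This is (G1). ∎
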